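# The rate of parameter explosion in iterative Bayesian inference with log-concave fuzzy sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Each Bayesian update multiplies a beta, gamma, or Laplace if-part set by a new factor. So its parameters grow with the number $n$ of observations. We determine how much of this growth a one-pass method must accept. We assume that the prior and the likelihoods are log-concave in a parameter of fixed dimension $d$, and that the parameter and the data come from the model. We assume no smoothness or identifiability. For $d\ge2$, a scheme that keeps powers of $k$ likelihood factors has expected Kullback–Leibler error $O(nk^{-(d+1)/(d-1)})$ under every sequential design. A matching worst-case lower bound holds when $n/k$ is large, until the error reaches constant order. It also holds for every one-pass algorithm with $k$ bits of memory. So a fixed small error costs $\Theta(n^{(d-1)/(d+1)})$ factors in the worst case. If the data are conditionally i.i.d. or if $d=1$, then polylogarithmically many factors and one crisp polytope track the posterior at all times with high probability. These results bound storage. They do not bound running time or the number of rules.

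**Keywords** Iterative Bayesian inference · Parameter explosion · Semi-conjugacy · Log-concavity · Streaming coresets

## 1 Parameter explosion in iterative Bayesian inference

We resolve the parameter-explosion problem of Osoba et al. (2012) for correctly specified log-concave models. Those authors approximated the prior, hyperprior, and likelihood with three additive fuzzy systems. They showed that each if-part set of the resulting posterior is a product of the original if-part sets. Products of Gaussian sets stay Gaussian. But beta, gamma, and Laplace sets are only *semi-conjugate*: $n$ updates leave $n$ factors with their own parameters. The authors left open how to cope with this growth.

All these shapes are log-concave, and a positive power of each has the same shape. This suggests keeping only $k$ factors and adjusting their exponents. The difficulty is that iterative inference must drop a factor before it sees the later data. Those data may concentrate the posterior exactly where the dropped factor mattered.

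Theorems 1 and 2 find the cost of this lack of foresight. Let $f_n$ be the posterior and let $F_n$ be its $k$-factor approximator. For $d\ge2$ and for large enough $k$ and $n/k$, the best worst-case Kullback–Leibler error is

$$
E\,D(f_n\|F_n)\asymp nk^{-(d+1)/(d-1)} \tag{1}
$$

whenever the right side is at most 1. So a two-dimensional parameter needs about $n^{1/3}$ factors and a three-dimensional parameter needs about $n^{1/2}$.

The hard example has a vector parameter and an adaptive design. Theorem 3 treats i.i.d. data in any dimension and arbitrary designs in dimension one. It reduces the storage to a power of $\log n$ in both cases, provided that the approximator may also vanish outside a stored polytope.

The closest statistical work concerns Bayesian coresets, which are reweighted subsets of the likelihood factors (Huggins et al. 2016). Campbell (2024) obtained bounded error from polylogarithmic coresets under subexponentiality and alignment conditions. That construction optimizes the weights against the full posterior. Campbell also showed that ordinary importance sampling needs a linear number of factors in regular models. Online Bernstein–von Mises theorems cover regular models with Gaussian limits (Lee et al. 2025, 2026). Gerber and Heine (2018) estimate the parameter in bounded memory but do not approximate the posterior. Our bounds are one-pass and nonasymptotic. Their constants depend only on $d$, and they allow kinks, hard constraints, and infinite Fisher information.

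The closest geometric result is the quantitative Helly theorem of De Loera et al. (2017). It approximates the volume of an intersection of crisp convex sets within a factor $1+\delta$ with $O(\delta^{-(d-1)/2})$ of the sets. Lemma 1 is an unbiased version for products of fuzzy sets. Unbiasedness is what lets the errors add over time. We credit other borrowed techniques where we use them.

## 2 Log-concave fuzzy sets and one-pass schemes

### 2.1 Log-concave models

A set function $a:\mathbb R^d\to[0,\infty)$ is *log-concave* if its *potential* $-\log a$ is convex. The potential may equal $+\infty$. Examples include Gaussian, Laplace, and triangular sets, beta and gamma sets with nonnegative exponents, and crisp convex sets. Sinc and Cauchy sets are not log-concave.

A *log-concave model* has a log-concave prior probability density function (pdf) $h(\theta)$ on $\mathbb R^d$. The datum $x_t$ has a conditional pdf $g_t(x_t|\theta)$ that is log-concave in $\theta$. This pdf may also depend on $x_1,\dots,x_{t-1}$, so the design may be sequential. The model is *i.i.d.* if every $g_t$ equals one fixed $g(x|\theta)$. The posterior is

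$$
f_n=A_n/q_n,\qquad A_n(\theta)=h(\theta)\prod_{t\le n}g_t(x_t|\theta),\qquad q_n=\int A_n .
$$

All probabilities refer to drawing $\theta$ from $h$ and then drawing the data from the model. So $q_n$ is the marginal pdf of the data.

The data spaces are standard Borel with $\sigma$-finite reference measures, and the pdfs are jointly Borel. We make all choices below measurably, as the Jankov–von Neumann selection theorem permits. The symbols $C$ and $c$ denote positive constants that depend only on $d$. We write $|K|$ for volume and put $0^0=1$.

### 2.2 One-pass schemes

A *$k$-factor scheme* reads the data once. After each datum it holds at most $k$ of the factors $g_t(x_t|\cdot)$ with positive exponents $w_t$. It may change the exponents at random. A dropped factor has exponent zero forever. The approximator is

$$
F_n=B_n/Q_n,\qquad B_n(\theta)=h(\theta)\prod_{t\le n}g_t(x_t|\theta)^{w_t},\qquad Q_n=\int B_n. \tag{2}
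$$

It has $O(k)$ parameters if the factors are beta, gamma, or Laplace sets. Our schemes decide only from what they have stored. The lower bound lets these decisions depend on the whole past.

### 2.3 Hyperpriors

Suppose that the joint prior $h(\theta|\tau)\pi(\tau)$ is log-concave, where $\tau$ collects any number of hyperparameters. Then its marginal $h(\theta)$ is log-concave (Prékopa 1973). The likelihood does not involve $\tau$. So the posterior and its approximator share the same conditional pdf of $\tau$ given $\theta$. Their joint Kullback–Leibler and $L^1$ errors thus equal the marginal errors. All the bounds below apply to such hierarchies with $d$ equal to the dimension of $\theta$ alone.

## 3 The exact rate for sequential designs

### 3.1 The upper bound

The Appendix proves the following lemma.

**Lemma 1** *Unbiased compression. Let $d\ge2$ and $k\ge C$. Let $a_0,\dots,a_n$ be log-concave with $0<\int\prod_i a_i<\infty$. Then some finitely valued random vector $w\ge0$ has $w_0=1$, has at most $k$ nonzero entries, and satisfies*

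$$
Ew_i=1\ \text{ for all } i,\qquad E\int\prod_i a_i^{w_i}\le\left(1+Ck^{-2/(d-1)}\right)\int\prod_i a_i .
$$

**Theorem 1** *Iterated Approximation Theorem. Let $d\ge2$ and $k\ge C$. Every log-concave model has a $k$-factor scheme such that for all $n$*

$$
E\,D(f_n\|F_n)\le Cnk^{-(d+1)/(d-1)}. \tag{3}
$$

*Proof* Append each new factor with exponent 1. After every $\lfloor k/2\rfloor$ observations apply Lemma 1 to $a_0=h$ and the stored powers, with $\lfloor k/2\rfloor$ in place of $k$. Multiply the stored exponents by the resulting $w_i$. The store never exceeds $k$ factors. At most $3n/k$ compressions occur by time $n$. Set $B_t=0$ permanently if its integral is ever zero or infinite.

Let $E'$ average over the scheme's random choices with the data fixed. Put

$$
M_t=\int E'Q_t\,dx_1\cdots dx_t,\qquad M_0=1.
$$

Appending a factor does not increase $M_t$ because $\int g_t(x_t|\theta)\,dx_t=1$. A compression multiplies it by at most $1+Ck^{-2/(d-1)}$. So

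$$
\log M_n\le Cnk^{-(d+1)/(d-1)}. \tag{4}
$$

The same calculation shows that an infinite integral has probability zero. A zero integral also has probability zero because (2) is positive wherever $A_n$ is positive.

Each $\log g_t$ is integrable under $f_n$. This holds because every potential has an affine minorant and a log-concave pdf has finite mean and entropy. Let $W_t$ be the final exponent of $g_t$. Then

$$
D(f_n\|F_n)=\sum_{t\le n}(1-W_t)\int f_n\log g_t+\log\frac{Q_n}{q_n}. \tag{5}
$$

Each compression is conditionally unbiased. So $E'W_t=1$ and the sum in (5) has mean zero. Jensen's inequality now gives

$$
E\,D(f_n\|F_n)\le\log E[Q_n/q_n]\le\log M_n. \qquad\square
$$

A standard additive model has the form $\sum_j v_ja_j(\theta)c_j/\sum_j v_ja_j(\theta)$ with positive weights $v_j$. Suppose that its sets $a_j$ are log-concave, its centroids $c_j$ are nonnegative, and its denominator is constant on a convex domain. Triangular and Bernstein beta partitions are examples. Then the system is a sum of log-concave terms and the next result applies.

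**Corollary 1.1** *Rule-based posteriors. Let $d\ge2$ and $k\ge C$. Suppose that the joint prior is a finite sum of log-concave terms, that each likelihood pdf is a finite sum of Borel terms log-concave in $\theta$, and that the data follow this model. Then the posterior is a sum of product rules. Running the scheme on each rule leaves at most $k$ likelihood factors per rule, and the normalized sum satisfies (3).*

*Proof* Write $A_n=\sum_rA_{n,r}$ and $B_n=\sum_rB_{n,r}$, where $r$ selects one term at each stage. Bound (4) still holds because summing over the new term and integrating over the new datum gives 1. The log-sum inequality gives

$$
D(f_n\|F_n)\le\frac1{q_n}\sum_r\int A_{n,r}\log\frac{A_{n,r}}{B_{n,r}}+\log\frac{Q_n}{q_n}.
$$

Each term of the sum has mean zero as before. $\square$

The corollary covers scalar $\theta$ at the rate for $d=2$ if we add a dummy uniform coordinate.

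### 3.2 The lower bound

A *$k$-bit algorithm* carries $k$ bits from one datum to the next. It may use the time index and random bits for free, and it may output any pdf.

**Theorem 2** *Parameter Explosion Theorem. Let $d\ge2$, $k\ge1$, and $n\ge Ck$. There is a log-concave model in which every $k$-factor scheme and every $k$-bit algorithm satisfies*

$$
\min\{E\,D(f_n\|F_n),\ E\|f_n-F_n\|_1\}\ge c\min\{1,\ nk^{-(d+1)/(d-1)}\}.
$$

*Proof* Choose a maximal $\eta$-separated set $u_1,\dots,u_M$ on the unit sphere. Then $M\asymp\eta^{1-d}$. Take $\eta$ to be a small constant times $k^{-1/(d-1)}$ so that $4k\le M\le Ck$. Put

$$
\delta=\eta^2/16,\qquad \rho_r=1-r\delta,\qquad R=\min\{\lfloor1/(4\delta)\rfloor,\lfloor n/(3M)\rfloor\}\ge1.
$$

*The model.* The prior is uniform on the ball of radius 2. The data come in rounds $r=0,\dots,2R$ of $M$ steps each. Step $(r,j)$ reports whether $\langle u_j,\theta\rangle>\rho_r$. Each step of an odd round is instead skipped with probability $1/2$, independently of everything else. All steps after the first "yes" or after the last round are skipped. Every likelihood is constant or is a multiple of a half-space indicator.

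*The cells.* For $r\ge1$ define

$$
E_{r,j}=\Big\{\theta:\ \Big|\frac{\theta}{|\theta|}-u_j\Big|\le\frac\eta4,\quad \rho_r<\langle u_j,\theta\rangle\le\rho_{r-1}\Big\}.
$$

These cells are disjoint. Their volumes do not depend on $j$ and are at least $c\delta\eta^{d-1}$. A point $\theta\in E_{r,j}$ has $|\theta|\ge1/2$, and its direction lies at least $3\eta/4$ from each other $u_i$. So

$$
\langle u_j-u_i,\theta\rangle\ge\frac{|\theta|}{2}\Big(\frac{9\eta^2}{16}-\frac{\eta^2}{16}\Big)\ge2\delta\qquad(i\ne j). \tag{6}
$$

Fix an even $r\ge2$ and suppose that the true parameter lies in $E_{r,j}$. Then (6) shows that the first "yes" occurs at step $(r,j)$ whatever the skips are. The final posterior is uniform on a set $S$.

Maximality gives $\max_i\langle u_i,\theta\rangle\ge(1-\eta^2/2)|\theta|$. So the answers in round $r-2$ confine $S$ to a ball of radius $\rho_r+C\delta$. The "yes" then confines $S$ to a cap of height $C\delta$. Thus $|S|\le C\delta\eta^{d-1}$. The neighboring cell $E'=E_{r-1,j}$ therefore has $|E'|\ge2c_0|S|$ for a constant $c_0\in(0,1/2]$.

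By (6), every point of $E'$ agrees with all the answers except a possible "no" at step $(r-1,j)$. So $f_n(E')\ge2c_0$ if that step was skipped, and $f_n(E')=0$ if it was not.

Given $\theta\in E_{r,j}$, the law of the data through round $r-1$ does not depend on $j$. The later data depend only on $j$. Say that the output *fails* if $F_n$ and $f_n$ differ by at least $c_0$ on some set.

*Factor schemes.* Round $r-1$ gives $M/2$ answers on average, and the scheme keeps at most $M/4$ of them. So step $(r-1,j)$ is answered and then dropped with probability at least $1/4$ on average over $j$. In that case $F_n$ is uniform on a superset of the disjoint union $S\cup E'$. Then $F_n(S)\le1/(1+2c_0)\le1-c_0$ and the output fails.

*Bit algorithms.* We use the standard indexing argument (Kremer et al. 1999). Guess that step $(r-1,j)$ was skipped if $F_n(E')\ge c_0$. The guess depends only on $j$, the random bits, and the memory after round $r-1$. A wrong guess implies failure. Let $e$ be the average error probability over $j$ and let $H_2$ be binary entropy. Fano's inequality for the $M$ independent skip bits gives $k\ge M(1-H_2(e))$. So $e\ge1/5$.

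Sum over $j$ and over even $r$. In both cases failure has probability at least

$$
cRM\delta\eta^{d-1}\ge cR\delta\ge c\min\{1,nk^{-(d+1)/(d-1)}\}.
$$

Failure forces $L^1$ error at least $2c_0$. Pinsker's inequality then forces divergence at least $2c_0^2$. $\square$

Theorems 1 and 2 prove (1). So the worst-case number of factors for expected divergence $\epsilon$ is $\Theta((n/\epsilon)^{(d-1)/(d+1)})$ when $d\ge2$, $\epsilon\le c$, and $n\ge C\epsilon^{-(d-1)/2}$.

## 4 Polylogarithmic growth for i.i.d. data and for scalar parameters

**Theorem 3** *Uniform Tracking Theorem. Suppose that a log-concave model (i) is i.i.d. or (ii) has $d=1$. Let $0<\epsilon\le1$ and put $k_n=C(\epsilon^{-1}\log 3n)^C$. There is a one-pass scheme that holds at time $n$ at most $k_n$ likelihood factors, at most $k_n$ auxiliary numbers, and a polytope $K_n$ with at most $k_n$ vertices. With probability at least $1-\epsilon$ its approximator $F_n\propto\mathbf 1_{K_n}h\prod_tg_t^{w_t}$ satisfies, for all $n\ge1$ at once,*

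$$
f_n(K_n)\ge1-\epsilon,\qquad e^{-\epsilon}f_n\le F_n\le e^{\epsilon}f_n\ \text{ on }K_n,\qquad \|F_n-f_n\|_1\le\epsilon. \tag{7}
$$

Both schemes work in epochs. Epoch $s\ge0$ reads the data with $2^s\le t<2^{s+1}$. Factors stored in earlier epochs stay frozen. We compress with the conic Carathéodory theorem: a nonnegative combination of vectors in $\mathbb R^m$ is a nonnegative combination of at most $m$ of them.

### 4.1 Cutting down the support

Let $B=\mathbf 1_Kh\prod g_t^{w_t}$ be the current unnormalized approximator and let $A$ be the current exact product. Initially $K=\mathbb R^d$. A *cut* replaces $K$ with a convex subset.

Scale and translate so that the closed potential $U$ of $B$ has minimum $U(0)=0$. For small $\delta$ put

$$
T=2\log(1/\delta),\qquad L=\{U\le T\}. \tag{8}
$$

Convexity gives $U(\theta/2)\le U(\theta)/2$ and so $\int e^{-U/2}\le2^d\int e^{-U}$. Thus at most a fraction $2^d\delta$ of the mass of $B$ lies outside $L$. Convexity also gives $|L|\le T^d|\{U\le1\}|\le eT^d\int e^{-U}$. So a cut to any $K'\subset L$ with $|L\setminus K'|\le C\delta|L|$ removes at most a fraction $C\sqrt\delta$ of the mass.

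Call the state *accurate* if $B=Ae^{-\Delta}$ on $K$ for a function $\Delta$ whose oscillation on $K$ is at most $\epsilon/4$.

**Lemma 2** *Suppose that a scheme is accurate for as long as it runs. Suppose that its cuts remove fractions at most $\beta_1,\beta_2,\dots$ with $\sum\beta_i\le\epsilon^2/16$. Then with probability at least $1-\epsilon/2$, both $f_n(K_n)\ge1-\epsilon/4$ and (7) hold for as long as it runs.*

*Proof* Accuracy implies that cut $i$ removes a set of posterior probability at most $e^{\epsilon/4}\beta_i\le2\beta_i$. So the event $\mathcal E$ that some cut removes the true parameter has probability at most $\epsilon^2/8$. The conditional probability of $\mathcal E$ given the data and random choices up to time $n$ is a martingale. It dominates $1-f_n(K_n)$. By Doob's inequality it ever exceeds $\epsilon/4$ with probability at most $\epsilon/2$.

Outside that event $e^{-\epsilon/4}f_n\le F_n\le e^{\epsilon/4}(1-\epsilon/4)^{-1}f_n$ on $K_n$. Comparing both pdfs with $f_n$ conditioned on $K_n$ gives $\|F_n-f_n\|_1\le\epsilon/2+e^{\epsilon/4}-1\le\epsilon$. $\square$

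A scheme halts if $B$ vanishes almost everywhere. This cannot happen on the event of Lemma 2.

### 4.2 The i.i.d. case

The key fact is that every i.i.d. log-concave model learns at the parametric rate in Hellinger distance. Put

$$
H^2(\theta,z)=\int\Big(\sqrt{g(x|\theta)}-\sqrt{g(x|z)}\Big)^2dx .
$$

**Lemma 3** *Every i.i.d. log-concave model satisfies $E\int H^2(\theta,z)f_t(z)\,dz\le C/(t+1)$ for all $t\ge0$.*

*Proof* Substitute $\theta=m+v$ and $z=m-v$. Define

$$
r_i(v)=\frac{\sqrt{g(x_i|m+v)\,g(x_i|m-v)}}{g(x_i|m)} .
$$

Define $r_0$ in the same way from $h$. Log-concavity shows that the numerator vanishes when the denominator does, so such points contribute nothing below. Otherwise $r_i$ is even and log-concave with $0\le r_i\le1=r_i(0)$. Put $b_t=\prod_{i=0}^tr_i$ and $V_t=\int b_t(v)\,dv$. Then

$$
A_t(\theta)f_t(z)=A_t(m)f_t(m)b_t(v)^2,\qquad H^2(\theta,z)=2\int g(x_{t+1}|m)\,(1-r_{t+1}(v))\,dx_{t+1}.
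$$

The Cauchy–Schwarz inequality gives $f_t(m)V_t=\int\sqrt{f_t(m+v)f_t(m-v)}\,dv\le1$. Also $b_t^2\le b_t$, and the substitution has Jacobian $2^d$. So

$$
E\int H^2(\theta,z)f_t(z)\,dz\le2^{d+1}E\Big[1-\frac{V_{t+1}}{V_t}\Big]. \tag{9}
$$

On the right $m$ has pdf $h$ and the data are i.i.d. from $g(\cdot|m)$. Almost surely $m$ is interior to the support of $A_{t+1}$ and so $V_{t+1}>0$.

We finish with a leave-one-out count in the manner of Gärtner and Welzl (2001). Write $b=b_{t+1}$ and $V=V_{t+1}$. For $i\ge1$ let $b^{(i)}$ omit the factor $r_i$ and put $V^{(i)}=\int b^{(i)}$. By exchangeability it suffices to prove

$$
\sum_{i=1}^{t+1}\big(1-V/V^{(i)}\big)\le C. \tag{10}
$$

Any numbers $r_i\in[0,1]$ satisfy

$$
\sum_i(1-r_i)\prod_{j\ne i}r_j\le1 \tag{11}
$$

because the left side is the probability that exactly one of several independent events fails. So $\sum_i(b^{(i)}-b)\le1$.

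Let $\|\cdot\|$ be the norm of the symmetric convex set $N=\{b\ge e^{-1}\}$. Note that $|N|\le eV$. Call $i$ *large* if $b^{(i)}(v)\ge e^{-1}$ for some $v$ with $\|v\|=5$. The points of $(v+N)/2$ then have norm between 2 and 3. So they satisfy $b^{(i)}\ge e^{-1}$ and $b\le e^{-2}$. Integrating $\sum_i(b^{(i)}-b)\le1$ over $3N$ shows that at most $C$ indices are large.

Every other index has $b^{(i)}(v)\le e^{1-\|v\|/5}$ for all $v$ by log-concavity. Use $1-r_i\le2(1-\sqrt{r_i})$ and apply (11) to the numbers $\sqrt{r_i}$. This gives

$$
\sum_{i\text{ not large}}(b^{(i)}-b)(v)\le2e^{(1-\|v\|/5)/2}.
$$

So these indices have $\sum(V^{(i)}-V)\le C|N|\le CV$. This proves (10). $\square$

*Proof of Theorem 3(i)* Use $\delta=(c_1\epsilon/(s+1))^4$ in epoch $s$, where $c_1$ is a small constant. Put $\Gamma=\delta^{-2d-3}$.

*The scheme.* Form the set $L$ of (8) at the start of the epoch. John's theorem gives affine coordinates in which $L$ contains the unit ball and lies in the ball of radius $d$. Take a cubic grid with cell diameter $\delta$ and a uniformly random shift. Let $\Lambda$ be its at most $C\delta^{-d}$ points in $L$. The hull $P=\operatorname{conv}\Lambda$ contains $(1-\delta)L$. Cut to $K=(1-\delta)P$. Choose a $(\delta^2/\Gamma)$-net $\Lambda'\subset K$ with at most $C(\Gamma/\delta^2)^d$ points.

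Call a datum *tame* if its potential is finite on $\Lambda$ and has oscillation at most 1 there. Store every other datum with exponent 1. Let $\Phi$ be the sum of the tame potentials so far in the epoch. Use Carathéodory's theorem after each tame datum to keep a nonnegative combination $\Phi^*$ that equals $\Phi$ on $\Lambda\cup\Lambda'$. It needs at most one factor per point of $\Lambda\cup\Lambda'$.

Halt if the number of non-tame data in the epoch or the oscillation of $\Phi$ on $\Lambda$ would exceed $\Gamma$. So the epoch stores at most $C\delta^{-d(2d+5)}$ items. Summing over epochs gives the storage bound.

*Accuracy.* Some $z_0\in\Lambda$ lies within $\delta$ of the origin. The polytope $P$ contains the ball of radius $1/2$ about $z_0$ and has diameter at most $2d$. Both $\Phi$ and $\Phi^*$ are at most $\Phi(z_0)+\Gamma$ on $P$. Convexity along lines through $z_0$ then bounds both below by $\Phi(z_0)-C\Gamma$. Every point of $K$ lies at least $\delta/2$ inside $P$. So both functions are $C\Gamma/\delta$-Lipschitz on $K$. They agree on $\Lambda'$ and hence $|\Phi-\Phi^*|\le C\delta$ on $K$.

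The sets $K$ are nested, and each cut removes a fraction at most $C\sqrt\delta$. Summing over epochs verifies both hypotheses of Lemma 2 if $c_1$ is small.

*Halting.* Let $\mathcal G_s$ be the event that the scheme reaches epoch $s$ and that its support before the new cut has posterior probability at least $1/2$. On $\mathcal G_s$ accuracy gives $F\le3f$ at that time. Also $F\ge c\delta^2$ on $L$ in the new coordinates, because $L$ has bounded volume and carries at least half the mass of $F$. Put $\eta=\sum_{z\in\Lambda}H^2(\theta,z)$. Average over the shift and apply Lemma 3:

$$
E[\eta\,\mathbf 1_{\mathcal G_s}]\le C\delta^{-d}E\Big[\mathbf 1_{\mathcal G_s}\int_LH^2(\theta,z)\,dz\Big]\le C\delta^{-d-2}2^{-s}. \tag{12}
$$

Condition on $\theta$, the past, and the shift. The next $2^s$ data are i.i.d. Put $\xi_z=\sqrt{g(x|z)/g(x|\theta)}-1$. Then $E\xi_z=-H^2(\theta,z)/2$ and $E\xi_z^2\le H^2(\theta,z)$.

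Let $\mathcal N$ be the event that $|\xi_z|\le1/5$ for all $z\in\Lambda$. It implies that the datum is tame. Its complement has probability at most $25\eta$. The Cauchy–Schwarz inequality gives $|E\xi_z\mathbf 1_{\mathcal N^c}|\le5\eta$. So the potential difference

$$
Y_z=-2\log(1+\xi_z)\,\mathbf 1_{\mathcal N}
$$

has $|EY_z|\le C\eta$ and $EY_z^2\le C\eta$. By Doob's inequality its largest absolute partial sum in the epoch has mean at most $C(1+2^s\eta)$.

A tame datum outside $\mathcal N$ adds at most 1 to the oscillation of $\Phi$ on $\Lambda$. So the largest such oscillation plus the number of non-tame data has conditional mean at most $C\delta^{-d}(1+2^s\eta)$. By (12) and Markov's inequality, the probability that $\mathcal G_s$ holds and the threshold is exceeded is at most $C\delta^{-2d-2}/\Gamma=C\delta$. These probabilities sum to at most $\epsilon/2$. On the event of Lemma 2, $\mathcal G_s$ holds at every epoch that the scheme reaches. This proves (i). $\square$

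### 4.3 The scalar case

This scheme applies the merge-and-reduce method of Munro and Paterson (1980) to the slopes of the potentials. The *curvature* of a convex function on an open interval $I$ is the increase of its derivative over $I$.

*Proof of Theorem 3(ii)* In epoch $s$ use

$$
\delta=(c_1\epsilon2^{-s})^4,\qquad T=2\log(1/\delta),\qquad \eta=\frac{c_1\epsilon}{(s+1)^3T^2}.
$$

*The scheme.* Append each new factor and form the interval $L$ of (8). Cut to the concentric interval $K$ of length $(1-\delta)|L|$. The removed fractions sum to at most $\sum_s2^sC\sqrt\delta\le\epsilon^2/16$.

Consider the maximal open dyadic intervals $I$ whose concentric triples $3I$ lie in $L$. Call those that meet $K$ *active*. They cover $K$ apart from dyadic points. Maximality puts each point of $I$ within $4|I|$ of an end of $L$. So there are at most $C$ active intervals of each length, and each has length at least $\delta|L|/8$. Hence there are at most $CT$ of them.

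The new factor forms a bucket of rank 0. Whenever two buckets of the epoch have the same rank, merge them into one bucket of the next rank and reduce it as follows. Let $\mu(I)$ be the curvature of the merged potential on an active interval $I$. Split $I$ at no more than $1/\eta$ points into open pieces with curvature at most $\eta\mu(I)$. Use Carathéodory's theorem to preserve both one-sided derivatives at these points and at the ends of every active interval.

At most $CT/\eta$ factors remain in the bucket. There are at most $s+1$ ranks, so the storage bound follows. The reduction preserves $\mu(I)$. By monotonicity it changes the derivative on $I$ by at most $\eta\mu(I)$.

*Accuracy.* Fix a time $n$ in the epoch and a non-dyadic point $\theta\in K_n$. The active interval that contains $\theta$ can only shrink over time. Consider the consecutive times up to $n$ in this epoch when it equals a given $I$.

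Merges and reductions preserve the total curvature on $I$ during these times. At the last of them, before its reductions, the full potential oscillates by at most $T$ on $3I$. So the total curvature on $I$ is at most $2T/|I|$. Merges that create the same rank involve disjoint data. Their values $\mu(I)$ therefore sum to at most $2T/|I|$. Thus all reductions during these times change the derivative at $\theta$ by at most $2(s+1)\eta T/|I|$.

Sum over the nested dyadic intervals $I$. The total change is at most $4(s+1)\eta T/|I_n(\theta)|$, where $I_n(\theta)$ is the active interval at time $n$. Now integrate over $K_n$, which at most $CT$ active intervals cover. The error from this epoch has oscillation at most

$$
C(s+1)\eta T^2=Cc_1\epsilon/(s+1)^2 .
$$

The sum over epochs is at most $\epsilon/4$ for small $c_1$. Lemma 2 proves (ii). $\square$

## 5 Conclusion

Parameter explosion has an exact worst-case rate in correctly specified log-concave models with $d\ge2$. A fixed small error takes on the order of $n^{(d-1)/(d+1)}$ factors, and no one-pass representation can use a smaller order of bits. Polylogarithmically many factors and a crisp polytope suffice for i.i.d. data and for scalar parameters. Jointly log-concave hyperpriors add no cost.

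We have not optimized the exponent in Theorem 3 or treated misspecified data. The results also leave out non-log-concave sets and additive systems whose denominators vary. It remains open whether a number of factors independent of $n$ can keep the expected $L^1$ error small at each time in every i.i.d. log-concave model.

## Appendix: Proof of Lemma 1

We use three published facts. Here $K\subset\mathbb R^d$ is a convex body.

- **(F1)** The points $\theta\in K$ with $|K\cap(2\theta-K)|\le s|K|$ occupy volume at most $Cs^{2/(d+1)}|K|$ (Bárány and Larman 1988; see Bárány 2008).
- **(F2)** For $0<\epsilon\le1$ some polytope $P$ with at most $C\epsilon^{-(d-1)/2}$ facets contains $K$ in its interior and has $|P|\le(1+\epsilon)|K|$ (Dudley 1974; Reisner et al. 2001).
- **(F3)** Let $\varphi_i$ be proper convex functions whose domains share an interior point. Then every affine $\ell\le\sum\varphi_i$ is a sum of affine functions $\ell_i\le\varphi_i$ (Rockafellar 1970, Theorem 16.4).

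The first auxiliary lemma is a form of balanced sampling (Deville and Tillé 2004) with the variance control of Bansal (2019).

**Lemma 4** *Let $v_i$ be finitely many vectors in a Hilbert space and let $0<p_i\le1$. Fix $m$ linear equations that the all-ones vector satisfies. Then some finitely valued random $w\ge0$ satisfies these equations, has $Ew_i=1$, has $w_i=1$ when $p_i=1$, has at most $\sum p_i+2m+2$ nonzero entries, and obeys*

$$
E\Big\|\sum_i(w_i-1)v_i\Big\|^2\le2\sum_{p_i<1}\frac{\|v_i\|^2}{p_i}.
$$

*Proof* Write $w_i=\xi_i/p_i$ and $y_i=v_i/p_i$. Start at $\xi=p$. Add the equation $\sum\xi_i=\sum p_i$. Suppose that $N>2m+2$ coordinates of $\xi$ lie strictly between 0 and 1. The directions on those coordinates that preserve all the equations form a space of dimension greater than $N/2$.

This space contains a unit vector $u$ with

$$
\Big\|\sum u_iy_i\Big\|^2\le2\sum u_i^2\|y_i\|^2. \tag{13}
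$$

Indeed the form on the left has trace at most $N$ in the coordinates $(\|y_i\|+\gamma)u_i$ for any $\gamma>0$. So its restriction to the space has an eigenvalue below 2. Let $\gamma\to0$ and use compactness of the unit sphere.

Move $\xi$ along $\pm u$ to one of the two points where that line leaves the unit cube. Choose the probabilities so that the move has mean zero. Each move fixes another coordinate. Stop when at most $2m+2$ coordinates are fractional. At most $\sum p_i$ coordinates then equal 1. Orthogonality of martingale increments and (13) give

$$
E\Big\|\sum(\xi_i-p_i)y_i\Big\|^2\le2\sum\|y_i\|^2\operatorname{Var}\xi_i\le2\sum\|y_i\|^2p_i(1-p_i).\qquad\square
$$

The next lemma combines with Lemma 4 to give the exponent $\frac12+\frac3{2d}$ known from zonoid approximation (Bourgain et al. 1989; Matoušek 1996; Siegel 2023).

**Lemma 5** *Let $R$ be a parallelepiped with concentric double $2R$. Let $\varphi_i$ be finite and convex on $2R$ with $0\le\sum\varphi_i\le j$ there. For each $m\ge1$ some subspace $\mathcal V\subset L^2(R)$ of dimension at most $Cm$ satisfies*

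$$
\sum_i\operatorname{dist}(\varphi_i,\mathcal V)\le Cj|R|^{1/2}m^{-3/(2d)}.
$$

*Proof* We may take $R=[-1,1]^d$. Split it into cubes of side $\sigma\asymp m^{-1/d}$. Let $\mathcal V$ consist of the functions that are affine on each cube. Subtract from each $\varphi_i$ a supporting affine function at 0. Let $M_i$ be the sum of the resulting values at the vertices of $2R$. The linear parts cancel at opposite vertices, so $\sum M_i\le2^dj$. The new $\varphi_i$ lies between 0 and $M_i$ on $2R$ and so is $CM_i$-Lipschitz near $R$.

By mollifying we may assume that $\varphi_i$ is smooth near $R$. Let $b$ be its mean gradient on a small cube $S$. The $L^2$ and $L^1$ Poincaré inequalities bound its squared distance from the affine functions on $S$ by

$$
C\sigma^2\int_S|\nabla\varphi_i-b|^2\le C\sigma^2M_i\int_S|\nabla\varphi_i-b|\le C\sigma^3M_i\int_S\operatorname{tr}\nabla^2\varphi_i .
$$

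The last step uses that the Hessian is positive semidefinite. Sum over the cubes and apply the divergence theorem. This gives $\operatorname{dist}(\varphi_i,\mathcal V)^2\le C\sigma^3M_i^2$. $\square$

The last auxiliary lemma is the usual covering by Macbeath regions (Ewald et al. 1970; Bárány and Larman 1988).

**Lemma 6** *A convex body $K$ has families $\mathcal R_l$ of parallelepipeds for $l\ge0$ with these properties. The family $\mathcal R_l$ has at most $C2^{l(d-1)/2}$ members. Each member has $2R\subset K$ and $|R|\le2^{-l(d+1)/2}|K|$. The families $\mathcal R_0,\dots,\mathcal R_l$ cover all of $K$ except for volume $C2^{-l}|K|$.*

*Proof* Put $M(x)=(K-x)\cap(x-K)$ and $\lambda=1/(6d)$. If $z\in x+\lambda M(x)$ then

$$
(1-\lambda)M(x)\subset M(z)\subset(1+\lambda)M(x). \tag{14}
$$

The first inclusion holds because $z+(1-\lambda)M(x)\subset x+M(x)\subset K$. For the second take $v\in M(z)$. Then $x\pm v/(1+\lambda)$ is a convex combination of the points $z\pm v$ and $x-(z-x)/\lambda$ of $K$.

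Let layer $l$ contain the points with $2^{-(l+1)(d+1)/2}<|M(x)|/|K|\le2^{-l(d+1)/2}$. Choose a maximal disjoint family of sets $x+\lambda M(x)$ with centers in this layer. By (14) and (F1) they lie in a set of volume $C2^{-l}|K|$. So there are at most $C2^{l(d-1)/2}$ of them.

For any $y$ in the layer, $y+\lambda M(y)$ meets a chosen set $x+\lambda M(x)$. Then (14) gives $M(y)\subset2M(x)$ and so $y\in x+M(x)/(2d)$. An Auerbach basis gives a centered parallelepiped $R_x$ with $R_x\subset M(x)\subset dR_x$. The sets $R=x+R_x/2$ thus cover the layer. Fact (F1) bounds the volume beyond layer $l$. $\square$

*Proof of Lemma 1* Fix $0<\delta\le1$. We construct $w$ with at most $C\delta^{-(d-1)/2}$ nonzero entries and with $E\int\prod a_i^{w_i}\le(1+C\delta)Z$, where $Z=\int\prod a_i$. Then we take $\delta=Ck^{-2/(d-1)}$.

Replace each potential $\varphi_i$ with its closure. This changes it only on a null set. Put $U=\sum\varphi_i$ and $U_w=\sum w_i\varphi_i$ with $0\cdot\infty=0$. Translate and rescale $a_0$ so that $\min U=U(0)=0$. The rescaling is harmless because $w_0=1$. The bodies $K_j=\{U\le j\}$ satisfy $|K_j|\le j^d|K_1|\le ej^dZ$. Put $J=\lfloor\delta^{-1/4}\rfloor$ and $\epsilon_j=\delta j^4$ for $1\le j\le J$. Note that $\sum_j\epsilon_j^{-(d-1)/2}\le C\delta^{-(d-1)/2}$.

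*Equations that bound $U_w$ from below.* Let $\ell\le U$ be affine. By (F3), the $d+1$ linear equations $\sum w_i\ell_i=\ell$ force $U_w\ge\ell$. Impose them for $\ell=0$. Also impose $U_w(0)=0$.

Apply (F2) to $K_j$ and $\epsilon_j$ to get a polytope $P_j$. Let $\{\langle u,\theta\rangle\ge b\}$ be the outer half-space of one of its facets. Then $b>0$. The function $r\mapsto\min\{U(\theta):\langle u,\theta\rangle=r\}$ is closed and convex because $U$ has compact sublevel sets. It vanishes at 0 and exceeds $j$ at $b$. So it has an increasing affine minorant that exceeds $j$ at $b$. This gives an affine $\ell\le U$ with $\ell\ge j$ on the half-space. Impose its equations for every facet. Then

$$
U_w\ge0\ \text{ everywhere},\qquad U_w\ge j\ \text{ outside the interior of }P_j. \tag{15}
$$

*Equations that control the interior.* Choose $\alpha$ with $d/(d+3)<\alpha<(d-1)/2$. This is possible for $d\ge2$. Apply Lemma 6 to $K_j$ and keep the families with $2^{-l}\ge\epsilon_j$. Call their union $\mathcal C_j$. Give each $R\in\mathcal R_l$ the budget $m_R=\lceil(2^{-l}/\epsilon_j)^\alpha\rceil$. Summing two geometric series gives

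$$
\sum_{R\in\mathcal C_j}m_R\le C\epsilon_j^{-(d-1)/2},\qquad \sum_{R\in\mathcal C_j}|R|\,m_R^{-(d+3)/d}\le C\epsilon_j|K_j|. \tag{16}
$$

Let $\mathcal V_R$ be the space of Lemma 5 for $m=m_R$. Require that $\Delta=U_w-U$ be orthogonal to $\mathcal V_R$ in $L^2(R)$. We have now imposed at most $C\delta^{-(d-1)/2}$ equations in all. The all-ones vector satisfies them.

*Rounding.* Let $v_{iR}$ be the component of $\varphi_i$ in $L^2(R)$ orthogonal to $\mathcal V_R$. Put $s_R=\sum_i\|v_{iR}\|$. Set $p_0=1$ and

$$
p_i=\min\Big\{1,\ \frac1n+\sum_j\sum_{R\in\mathcal C_j}m_R\frac{\|v_{iR}\|}{s_R}\Big\}\qquad(i\ge1),
$$

where we omit terms with $s_R=0$. Apply Lemma 4 to the direct sums $v_i=\bigoplus_{j,R}e^{(1-j)/2}v_{iR}$. The resulting $w$ has at most $C\delta^{-(d-1)/2}$ nonzero entries. On each $R$ the imposed equations give $\Delta=\sum_i(w_i-1)v_{iR}$. Lemmas 4 and 5 and (16) then give

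$$
E\sum_je^{1-j}\sum_{R\in\mathcal C_j}\int_R\Delta^2\le2\sum_je^{1-j}\sum_{R\in\mathcal C_j}\frac{s_R^2}{m_R}\le C\sum_je^{-j}j^2\epsilon_j|K_j|\le C\delta Z. \tag{17}
$$

*The integral.* Put $S_j=P_j\setminus\bigcup_{i<j}P_i$. Both $U$ and $U_w$ are at least $j-1$ on $S_j$. Let $G_j$ be the part of $S_j$ that $\mathcal C_j$ covers. Taylor's theorem gives

$$
e^{-U_w}\le e^{-U}-e^{-U}\Delta+\tfrac12e^{1-j}\Delta^2\qquad\text{on }G_j.
$$

The linear term has mean zero. So (17) bounds the expected integral of $e^{-U_w}$ over $\bigcup_jG_j$ by $(1+C\delta)Z$.

Lemma 6 and (F2) give $|S_j\setminus G_j|\le C\epsilon_j|K_j|$. So these sets contribute at most $C\sum_je^{-j}\epsilon_j|K_j|\le C\delta Z$.

The remaining points lie outside $P_J$. There (15), convexity, and $U_w(0)=0$ give $U_w(\theta)\ge J\|\theta\|_{P_J}$ for the gauge of $P_J$. So they contribute at most

$$
|P_J|\int_1^\infty d\,r^{d-1}e^{-Jr}\,dr\le CJ^de^{-J}Z\le C\delta Z.
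$$

Adding the three contributions proves the lemma. $\square$
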